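# The complexity of constant portfolios with bounded downside risks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much computation is needed to find the best constant portfolio under a downside risk criterion in a Black-Scholes market with many stocks and finitely many types of jumps. The portfolios range over a polytope on which the logarithms of the first two moments of terminal wealth, and the jumps of log-wealth, are uniformly bounded. For the Capital-at-Risk of the expected shortfall we solve this nonconvex problem up to an additive error $\varepsilon$ in time $\exp(O(\varepsilon^{-1/3}\log^{3/2}(1/\varepsilon)))$ times a polynomial in the size of the data. Under the exponential time hypothesis the exponent $1/3$ cannot be lowered. If the expected number of jumps is also bounded, then lower partial moments of order $k>1$ can be minimized in time quasi-polynomial in $1/\varepsilon$, and a Brownian volatility bounded away from zero makes the time polynomial for the expected shortfall and all $k\ge1$. For the quantile, the semi-standard deviation and the orders $k<1$, a fixed accuracy is already NP-hard.

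*Keywords:* Constant portfolio, Capital-at-Risk, lower partial moment, jump diffusion, approximation scheme, exponential time hypothesis.

## 1 Introduction

The starting point of this paper is the work of Emmer, Klüppelberg and Korn [9]. They maximize expected terminal wealth over constant portfolios subject to a bound on the Capital-at-Risk (CaR). Their three risk measures, the quantile, the expected shortfall and the semi-standard deviation, are modelled on Fishburn's [10] *lower partial moments*

$$LPM_k=E\,(K-X)_+^k\quad(k>0),\qquad LPM_0=P(X\le K), \tag{1.1}$$

where $X$ is terminal wealth and $K$ a benchmark. Without jumps they reduce the problem for any number of stocks to a scalar one. With jumps they treat one stock numerically, and Emmer and Klüppelberg [8] later developed approximations for Lévy markets.

With several stocks and jumps, terminal wealth is a product of factors that all depend on the portfolio, and the problem is not convex. The same obstacle arises for fixed-mix strategies in discrete time. It has been approached by branch and bound [18], local search [23] and semidefinite programming [24]. For the quantile of repeated bets, Long [16] gives an exact algorithm with a bound exponential in the number of outcomes. In one period the expected shortfall leads to a linear program [22], while the quantile leads to an NP-hard problem [1]. For the expected shortfall of a rebalanced portfolio we know of no earlier global guarantee that is polynomial in the number of assets, and of no hardness result.

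We prove nearly matching bounds for this problem and compare it with the other risk measures. We assume throughout that the logarithms of the first two moments of $X$, and the jumps of log-wealth, are bounded by a fixed constant on the polytope of permitted portfolios (Definition 2.2). The numbers of stocks and of jump types are arbitrary. Let $L$ be the length of the data and $\varepsilon$ the additive error.

- The CaR of the expected shortfall, and $LPM_1$, can be minimized in time $2^{O(\varepsilon^{-1/3}\log^{3/2}(1/\varepsilon))}L^{O(1)}$. The logarithm disappears if the expected number of jumps is bounded (Theorem 3.6). The mean-CaR problem can be solved in the same time, with error $\varepsilon$ in both the mean and the constraint (Corollary 3.7).
- The exponent $1/3$ is optimal under the exponential time hypothesis, even for long-only portfolios and a bounded expected number of jumps. Under the gap version of the hypothesis, $2^{o(\varepsilon^{-1/3})}L^{O(1)}$ is impossible (Theorem 5.2).
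- Suppose the expected number of jumps is bounded. If the Brownian volatility of the portfolios is bounded below, the time is $(L/\varepsilon)^{O(1)}$ for the expected shortfall and all $k\ge1$ (Theorem 4.1). Without a condition on the volatility it is $2^{O(\log^6(1/\varepsilon))}L^{O(1)}$ for $k>1$ (Theorem 4.2).
- For the quantile, the semi-standard deviation and $0\le k<1$, some fixed accuracy is NP-hard, even under both extra assumptions (Theorem 5.4).

The constants in the algorithms are large, and we make no claim about practical speed. We do not know whether Theorem 4.2 is optimal.

The method replaces the ellipsoids of constant volatility in [9] by the sets of portfolios whose jumps are majorized by a monotone profile. That such constraints are convex is known from the theory of stochastic dominance [4, 20]. Enumerating a coarse description of the solution is also an established idea [15, 25]. The main new ingredient is Proposition 3.4: as a function of the profile, the risk fails to be convex only by the power $3/2$ of a distance between Lorenz curves. These curves can be covered by $2^{O(m)}$ sets of diameter $m^{-2}$ [3, 7], on each of which the problem is convex up to $m^{-3}$. Section 5 shows that an error of order $m^{-3}$ can hide a maximum cut problem with $m$ edges.

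## 2 The Black-Scholes market with jumps

We use the $d$-dimensional version of the model in [9, Section 3.1]. The unit of time is the planning horizon, and the unit of wealth is the outcome of the pure bond strategy. The discounted stock prices satisfy

$$\frac{dP_j(t)}{P_j(t-)}=b_j\,dt+\sum_{l=1}^d\sigma_{jl}\,dW_l(t)+\sum_{i=1}^n\beta_{ij}\,(dN_i(t)-\lambda_i\,dt),\qquad j=1,\dots,d. \tag{2.1}$$

The Brownian motion $W$ and the Poisson processes $N_i$ are independent. A jump of type $i$ has intensity $\lambda_i$ and causes the returns $\beta_i\in(-1,\infty)^d$. The expected number of jumps is $\Lambda=\sum_i\lambda_i$. A constant portfolio $\pi\in\mathbb R^d$ has terminal wealth

$$X^\pi=\exp\Big\{\pi'b+\pi'\sigma W(1)-\tfrac12\|\pi'\sigma\|^2-\sum_i\lambda_i\pi'\beta_i\Big\}\prod_{i}(1+\pi'\beta_i)^{N_i(1)}. \tag{2.2}$$

With $V(\pi)=\|\pi'\sigma\|^2+\sum_i\lambda_i(\pi'\beta_i)^2$ we have

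$$EX^\pi=e^{\pi'b},\qquad E(X^\pi)^2=e^{2\pi'b+V(\pi)}. \tag{2.3}$$

Minimizing the variance for a given mean is therefore a convex quadratic program.

**Definition 2.1 (Risk measures)** Fix a rational $\alpha\in(0,1)$ and let $x_u(\pi)=\inf\{x:P(X^\pi\le x)\ge u\}$. The *quantile*, the *expected shortfall* and the *semi-standard deviation* are

$$\rho_0(\pi)=x_\alpha(\pi),\qquad \rho_1(\pi)=\frac1\alpha\int_0^\alpha x_u(\pi)\,du,\qquad \rho_2(\pi)=\Big(\frac1\alpha\int_0^\alpha x_u(\pi)^2du\Big)^{1/2}.$$

The corresponding *Capital-at-Risk* is $\widetilde\rho_j=1-\rho_j$. We write $LPM_k(\pi)$ for (1.1) with $X=X^\pi$, where $k$ is a fixed rational number. □

For continuous distributions these are the definitions of [9]. By [22],

$$\rho_1(\pi)=\max_K\big\{K-\alpha^{-1}E(K-X^\pi)_+\big\}, \tag{2.4}$$

and $K=\rho_0(\pi)$ is a maximizer.

**Definition 2.2 (Instances)** An *instance* consists of rational $b,\sigma,\beta_i,\lambda_i$, a nonempty polytope $\Pi\subset\mathbb R^d$ given by rational inequalities and, for lower partial moments, a rational $K$. Its binary length is $L$. For a constant $B\ge2$, the instance is *$B$-bounded* if $1/B\le K\le B$ and

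$$|\pi'b|\le B,\qquad V(\pi)\le B,\qquad 1/B\le1+\pi'\beta_i\le B\qquad\text{for all }\pi\in\Pi\text{ and all }i.$$

For $0<\varepsilon\le1/2$, an *$\varepsilon$-solution* is a portfolio in $\Pi$ whose risk exceeds the infimum over $\Pi$ by at most $\varepsilon$. □

The algorithms below are deterministic, and time is counted in bit operations. In Sections 3 and 4, the positive constants $c,C$ and those implied by $O(\cdot)$ depend only on $B,k,\alpha$.

**Example 2.3** Give each of $d$ stocks parameters from the examples in [9]: excess return $0.05$, volatility $0.2$, jumps of $-10\%$ twice a year, and a horizon of five years. The correlations and the pattern of common jumps are arbitrary. Without short sales or borrowing we have $0\le\pi'b\le0.25$, $V(\pi)\le0.3$ and $0.9\le1+\pi'\beta_i\le1$. With $K=1$ the instance is $2$-bounded for every $d$, although $\Lambda$ can be as large as $10d$.

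## 3 Capital-at-Risk portfolios for the expected shortfall

In this section and the next, $k\ge1$ and the instance is $B$-bounded. It suffices to achieve an error $C\varepsilon$. We may assume that $B$ is a power of $2$ and that $\varepsilon$ is a sufficiently small power of $1/2$. We replace $(K-x)_+^k$ by

$$\ell(x)=\varepsilon^{-2}\int_0^\varepsilon\!\!\int_0^\varepsilon(K-x-s-t)_+^k\,ds\,dt,\qquad x\ge0,$$

which differs from it by at most $C\varepsilon$, and we put $\psi=-\ell'$. The function $\ell$ vanishes on $[K,\infty)$, and

$$0\le\psi\le C,\qquad \psi(K/2)\ge c,\qquad 0\le\ell''\le C/\varepsilon,\qquad \operatorname{Lip}(\ell'')\le C/\varepsilon^2. \tag{3.1}$$

### 3.1 Portfolios and jump profiles

Let $v\ge0$ and let $\nu$ be a finite measure on $[1/B-1,B-1]$. Write $X(\mu,v,\nu)=e^\mu\mathcal E_1$, where $\mathcal E$ is the stochastic exponential of the Lévy martingale with Gaussian variance $v$ and jump measure $\nu$.

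A *test function* is a convex $C^2$ function $\varphi$ on $[1/B-1,B-1]$ with $\varphi(0)=\varphi'(0)=0$, $\varphi''\le1$ and $\operatorname{Lip}(\varphi'')\le1$. We set

$$\langle v,\nu;\varphi\rangle=\tfrac12v\varphi''(0)+\int\varphi\,d\nu .$$

The first lemma is a quantitative form of a standard comparison argument; cf. [2].

**Lemma 3.1** *If $\langle v,\nu;\varphi\rangle\le\langle\tilde v,\tilde\nu;\varphi\rangle+\Delta$ for all test functions, then*
$$E\ell(X(\mu,v,\nu))\le E\ell(X(\mu,\tilde v,\tilde\nu))+C\Delta/\varepsilon^2 .$$

**Proof** Take the two stochastic exponentials independent and set $X_t=e^\mu\mathcal E_t\tilde{\mathcal E}_{1-t}$. Put $\varphi_x(y)=\ell(x(1+y))-\ell(x)-xy\ell'(x)$. Itô's formula, applied to each factor, gives

$$\frac d{dt}E\ell(X_t)=E\big[\langle v,\nu;\varphi_{X_t}\rangle-\langle\tilde v,\tilde\nu;\varphi_{X_t}\rangle\big].$$

Since $\varphi_x=0$ for $x>BK$, (3.1) shows that $c\varepsilon^2\varphi_x$ is a test function for every $x>0$. Integrate over $t\in[0,1]$. □

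Let $J\ge1$ be the least integer with $4^J\ge\min(\Lambda,\varepsilon^{-6})$, and put $R=4^J$ and $\delta=\varepsilon^9$. The *grid* consists of the multiples of $\delta$ in $[0,R]$. If $\Lambda>R$, which forces $R=\varepsilon^{-6}$, we add the points $R(1+\delta)^j$ up to the first one that is at least $\Lambda$. There are $(L/\varepsilon)^{O(1)}$ grid points.

A *profile* is a pair $y=(y_-,y_+)$ of nonnegative nonincreasing functions on $(0,\infty)$ that are constant on each grid interval $(t,t^+]$, vanish beyond the grid, and satisfy

$$y_-\le1-1/B,\qquad y_+\le B-1,\qquad y_\pm(4^j)\le B2^{-j}\quad(0\le j\le J). \tag{3.2}$$

Its *head* is its restriction to $(0,R]$. It is *rounded* if the head has values in $\delta\mathbb Z$. Let $\nu_y$ be the sum of the images of Lebesgue measure on $(0,R]$ under $-y_-$ and $y_+$. For $|\mu|\le B$ and $0\le v\le B$ put

$$F(y)=F_{\mu,v}(y)=E\ell(X(\mu,v,\nu_y)).$$

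Let $y^\pi_\pm$ be the nonincreasing rearrangement of the numbers $(\pm\pi'\beta_i)_+$ with weights $\lambda_i$, extended by zero. Then

$$\int_0^ty^\pi_\pm=\min_{\tau\ge0}\Big\{\tau t+\sum_i\lambda_i(\pm\pi'\beta_i-\tau)_+\Big\}. \tag{3.3}$$

We call $(\pi,y)$ *feasible for $(\mu,v)$* if $\pi\in\Pi$, $y$ is a profile, and

$$\pi'b\ge\mu,\qquad \|\pi'\sigma\|^2+\int_R^\infty(y_-^2+y_+^2)\le v,\qquad \int_0^ty_\pm^\pi\le\int_0^ty_\pm\ \text{ at all grid points }t. \tag{3.4}$$

Thus the smallest jumps are counted as additional Brownian variance.

**Lemma 3.2** *(a) If $(\pi,y)$ is feasible for $(\mu,v)$, then $E\ell(X^\pi)\le F_{\mu,v}(y)+C\varepsilon$.*

*(b) For every $\pi\in\Pi$ there are $\mu\in[-B,B]$ and $v\in[0,B]$, both in $\delta\mathbb Z$, and a rounded profile $y$ such that $(\pi,y)$ is feasible and $F_{\mu,v}(y)\le E\ell(X^\pi)+C\varepsilon$.*

**Proof** Let $\bar y_\pm$ be obtained by averaging $y^\pi_\pm$ over each grid interval. Since $u\,\bar y_\pm(u)^2\le\int\bar y_\pm^2\le B$, the pair $\bar y$ is a profile.

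Fix a test function $\varphi$ and a sign, and put $f=\varphi(\pm y^\pi_\pm)$. This function is nonincreasing and bounded by $C$, and $\int f\le B$. Consecutive grid points satisfy $t^+-t\le\delta(1+t)$. By Jensen's inequality and monotonicity, with $f(0)=f(0+)$,

$$0\le\int f-\int\varphi(\pm\bar y_\pm)\le\delta\sum_t(1+t)\big(f(t)-f(t^+)\big)\le\delta\Big(f(0)+\int f\Big)\le C\delta. \tag{3.5}$$

Beyond $R$, every profile is at most $B\varepsilon^3$. Hence, if $\int_R^\infty y_\pm^2\le B$, Taylor's formula gives

$$\Big|\int_R^\infty\varphi(\pm y_\pm)-\tfrac12\varphi''(0)\int_R^\infty y_\pm^2\Big|\le C\varepsilon^3. \tag{3.6}$$

(a) The inequality $\int_0^t\bar y_\pm\le\int_0^ty_\pm$ holds at the grid points, and hence for all $t$ by linear interpolation. For nonincreasing functions this implies $\int\chi(\bar y_\pm)\le\int\chi(y_\pm)$ for all convex nondecreasing $\chi$ with $\chi(0)=0$ (weak majorization; see [19]). Let $\nu^\pi$ be the jump measure of $\pi$. Combining this with (3.4)–(3.6) we get

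$$\langle\|\pi'\sigma\|^2,\nu^\pi;\varphi\rangle\le\langle v,\nu_y;\varphi\rangle+C\varepsilon^3 .$$

Apply Lemma 3.1, and use that $\ell$ is nonincreasing and $\pi'b\ge\mu$.

(b) Round $\pi'b$ down to $\mu\in\delta\mathbb Z$. Round $\|\pi'\sigma\|^2+\int_R^\infty(\bar y_-^2+\bar y_+^2)$ up to $v\in\delta\mathbb Z$, and round the head of $\bar y$ up to obtain $y$. The bounds in (3.2) lie in $\delta\mathbb Z$, so $y$ is a profile and $(\pi,y)$ is feasible. As $\delta R\le\varepsilon^3$, (3.5) and (3.6) give

$$\langle v,\nu_y;\varphi\rangle\le\langle\|\pi'\sigma\|^2,\nu^\pi;\varphi\rangle+C\varepsilon^3 .$$

Apply Lemma 3.1. The change of $\mu$ costs at most $C\delta$, because $x\psi(x)\le C$. □

We need the derivatives of $F$. Identify the head of a profile with the function $q$ on two disjoint copies of $(0,R]$ that equals $1-y_-$ on one copy and $1+y_+$ on the other. We write $F(q)$ for $F(y)$. Then $F(q)=E\ell(X)$ with

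$$X=\exp\Big\{\mu+\sqrt v\,Z-v/2-\int(q-1)\Big\}\prod_{U\in\mathcal P}q(U),$$

where $Z$ is standard normal and $\mathcal P$ is an independent Poisson process of unit intensity on the two copies.

Let $g$ be the difference of two such functions $q$, and put $h=g/q$ and $I=\sum_{U\in\mathcal P}h(U)-\int g$. The first two derivatives of $X$ in direction $g$ are $XI$ and $X(I^2-\sum_Uh(U)^2)$.

Under $dQ=e^{-\mu}X\,dP$, the process $\mathcal P$ is Poisson with intensity $q$ and is still independent of $Z$. The Mecke formula [14, Chapter 4] states that

$$E_Q\sum_{U\in\mathcal P}f(U,\mathcal P\setminus\{U\})=\int E_Qf(u,\mathcal P)\,q(u)\,du .$$

Adding a point $u$ multiplies $X$ by $q(u)$ and adds $h(u)$ to $I$. Moreover,
$$I^2-\sum_Uh(U)^2=\sum_Uh(U)(I-h(U))-I\int g .$$
The directional derivatives of $F$ are therefore

$$F'(q)[g]=\int\gamma g,\qquad \gamma(u)=-E\big[X\big(\psi(Xq(u))-\psi(X)\big)\big], \tag{3.7}$$

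$$F''(q)[g]=E[\ell''(X)X^2I^2]-e^\mu T, \tag{3.8}$$

where

$$T=E_Q\Big[\psi(X)\Big(I^2-\sum_Uh(U)^2\Big)\Big]=E_Q\Big[I\int g(u)\big(\psi(Xq(u))-\psi(X)\big)\,du\Big]. \tag{3.9}$$

The first term in (3.8) is nonnegative, so any failure of convexity comes from $T$.

A *cell* is a set of profiles defined by rational linear constraints on the head, of total length $\varepsilon^{-O(1)}$. We call $F$ *almost convex* on a cell if

$$F(\tilde q)\ge F(q)+F'(q)[\tilde q-q]-C\varepsilon\qquad\text{for all }q,\tilde q\text{ in the cell}. \tag{3.10}$$

**Proposition 3.3** *Let $0\le v_0\le\min_\Pi\|\pi'\sigma\|^2$. Suppose we are given $v_0$ and $H$ cells that cover the rounded profiles, and that $F_{\mu,v}$ is almost convex on each cell whenever $|\mu|\le B$ and $v_0\le v\le B$. Then a $C\varepsilon$-solution for $LPM_k$, and its risk up to $C\varepsilon$, can be computed in time $H\,(L/\varepsilon)^{O(1)}$.*

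**Proof** Fix a cell and $\mu,v\in\delta\mathbb Z$ in the stated ranges. Let $\mathcal K$ be the set of feasible pairs whose profile lies in the cell. By (3.3), after adding auxiliary variables, $\mathcal K$ is described by linear inequalities and the single convex quadratic inequality in (3.4). A convex quadratic function can be minimized exactly over a rational polyhedron in polynomial time [13]. So we can decide whether $\mathcal K$ is empty, or whether it meets a given half-space, and find a point if there is one.

The numbers $F(q)$ and $\gamma(u)$ can be computed to any fixed power of $\varepsilon$ in time $(L/\varepsilon)^{O(1)}$. Indeed, they are expectations of bounded $(C/\varepsilon)$-Lipschitz functions of $\log X$. Discard the events that $\mathcal P$ has more than $\varepsilon^{-7}$ points or that $|Z|>1/\varepsilon$, which have exponentially small probability. Round each summand of $\log X$ to a multiple of a high power of $\varepsilon$. The resulting law is obtained by $\varepsilon^{-O(1)}$ convolutions on $\varepsilon^{-O(1)}$ points.

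If $\mathcal K\neq\emptyset$, we start at any of its points and take steps of Frank-Wolfe type [11]. At the current point, compute a step function $\hat\gamma$ with entries of $O(\log(1/\varepsilon))$ bits and $|\hat\gamma-\gamma|\le\varepsilon/(2BR)$. Choose $a\in\varepsilon\mathbb Z$ between $\int\hat\gamma q-3\varepsilon$ and $\int\hat\gamma q-2\varepsilon$, and look for a point of $\mathcal K$ with $\int\hat\gamma\tilde q\le a$.

- If there is none, then $F'(q)[\tilde q-q]\ge-4\varepsilon$ throughout $\mathcal K$. By (3.10), $F(q)\le\min_{\mathcal K}F+C\varepsilon$, and we stop.
- If there is one, it satisfies $F'(q)[\tilde q-q]\le-\varepsilon$, and we move the fraction $\varepsilon^{15}$ of the way towards it. Since $|F''|\le CR^2/\varepsilon\le C\varepsilon^{-13}$, this lowers $F$ by at least $\varepsilon^{16}/2$.

As $0\le F\le C$, there are $O(\varepsilon^{-16})$ steps. All the quadratic programs have length $(L/\varepsilon)^{O(1)}$, and hence so have the iterates.

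Do this for all cells and all $\mu,v$, and return the portfolio with the least computed value of $F$. By Lemma 3.2(b) this value is at most $\min_\Pi LPM_k+C\varepsilon$. By Lemma 3.2(a) the risk of the returned portfolio exceeds it by at most $C\varepsilon$. □

### 3.2 The defect of convexity

Let $G_\pm(t)$ be the integral of $g$ over $(0,t]$ in the copy belonging to $y_\pm$, and put

$$\|g\|_*=\max_\pm\ \max_{0\le t\le R}\frac{|G_\pm(t)|}{1+\sqrt t}.$$

**Proposition 3.4** *For every profile $q$ and every direction $g$,*

$$|T|\le CJ\,\|g\|_2\,\|g\|_*. \tag{3.11}$$

*For any two profiles,*

$$F(\tilde q)\ge F(q)+F'(q)[\tilde q-q]-C\big(J\|\tilde q-q\|_*\big)^{3/2}. \tag{3.12}$$

**Proof** The function $\psi$ is a mixture of indicators $1_{[0,a)}$ with total weight $\psi(0)\le C$. So it suffices to bound the last expression in (3.9) for $\psi=1_{[0,a)}$, and to treat each copy separately. We drop the sign from $G_\pm$.

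On a fixed copy, $\log q$ has constant sign and $|\log q|$ is nonincreasing. Thus $\psi(Xq(u))-\psi(X)$ equals a constant $\pm1$ on an interval with endpoints $0$ and $\theta=\theta(X)$, and vanishes elsewhere. The inner integral in (3.9) has modulus $|G(\theta)|$, and

$$|G(\theta)|\le C\|g\|_*\Big(1+\sum_{j=0}^{J-1}2^j\,1_{\{\theta>4^j\}}\Big).$$

We have $E_QI^2=\int g^2/q\le B\|g\|_2^2$. So (3.11) will follow from

$$E_Q\big[|I|;\,\theta>4^j\big]\le C2^{-j}\|g\|_2. \tag{3.13}$$

Put $s=|\log q(4^j)|$. If $\theta>4^j$, then $s>0$ and $\log X$ lies in a fixed half-open interval of length $s$. Under $Q$, write $\mathcal P$ as the union of independent Poisson processes $\mathcal P_1,\mathcal P_2$ of intensity $q/2$. Correspondingly $I=I_1+I_2$, with $I_l=\sum_{U\in\mathcal P_l}h(U)-\frac12\int g$.

The points of $\mathcal P_2$ in $(0,4^j]$ of our copy are the first $N$ terms of an i.i.d. sequence, where $N$ is an independent Poisson variable with mean at least $4^j/(2B)$. Condition on everything except $N$. Each further point moves $\log X$ by at least $s$, always in the same direction. Hence at most one value of $N$ places $\log X$ in the interval. A Poisson law with mean $\lambda$ has atoms of size at most $\lambda^{-1/2}$. Therefore

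$$E_Q[|I_1|;\theta>4^j]\le C2^{-j}E_Q|I_1|\le C2^{-j}\|g\|_2 .$$

The same holds for $I_2$, and (3.13) follows.

Now let $g=\tilde q-q$. On each copy, integration by parts gives

$$\int g^2=G(R)g(R)-\int_{(0,R)}G\,dg\le\|g\|_*\Big((1+\sqrt R)|g(R)|+\int_{(0,R)}(1+\sqrt t)\,(|dq|+|d\tilde q|)\Big).$$

By monotonicity and (3.2), the variation of a profile is at most $B$ on $(0,1)$ and at most $B2^{-j}$ on $[4^j,4^{j+1})$. Also $|g(R)|\le B/\sqrt R$. Hence $\|g\|_2^2\le CJ\|g\|_*$. By (3.8) and (3.11), $F''[g]\ge-C(J\|g\|_*)^{3/2}$ on the segment from $q$ to $\tilde q$, which consists of profiles. Taylor's formula gives (3.12). □

The next lemma is the one-dimensional entropy bound of Dudley [7] and Bronshtein [3]. We prove it because we need an explicit list.

**Lemma 3.5** *For $m\in\mathbb N$ there is an explicit list of $16^m$ functions such that every convex $f$ on $[0,1]$ with $f(0)=0$ and slopes in $[0,1]$ is uniformly within $m^{-2}$ of one of them.*

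**Proof** Put $\Phi(s)=\max_{0\le t\le1}\{st-f(t)-t^2/2\}$. This function is convex and vanishes for $s\le0$. Its derivative is the maximizer, which is $1$-Lipschitz in $s$. Let $z_j=\lfloor m^2\Phi(j/m)\rfloor$ for $-1\le j\le2m$. Then $z_{-1}=z_0=0$, and all second differences of $z$ lie in $\{-1,0,1,2\}$. There are $16^m$ such sequences. Define

$$f_z(t)=\max_{0\le j\le2m}\{jt/m-z_j/m^2\}-t^2/2 .$$

The definition of $\Phi$ gives $f_z\le f+m^{-2}$. Conversely, each $t\in[0,1]$ is the maximizer for some $s\in[0,2]$. For $j/m$ nearest to $s$,

$$\Phi(j/m)\le\Phi(s)+t(j/m-s)+m^{-2}=jt/m-f(t)-t^2/2+m^{-2}.$$

Hence $f_z(t)\ge f(t)-m^{-2}$. □

**Theorem 3.6** *On $B$-bounded instances, an $\varepsilon$-solution for $\widetilde\rho_1$ or for $LPM_1$, together with its risk up to $\varepsilon$, can be computed in time*

$$2^{O(\varepsilon^{-1/3}\log^{3/2}(1/\varepsilon))}\,L^{O(1)}.$$

*If also $\Lambda\le B$, the time is $2^{O(\varepsilon^{-1/3})}L^{O(1)}$.*

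**Proof** Divide $(0,R]$ into the block $(0,1]$, numbered $j=0$, and the blocks $(4^{j-1},4^j]$, $1\le j\le J$. If block $j$ is $(t_0,t_0+l]$, then $y_\pm\le\kappa:=2B2^{-j}$ there. So Lemma 3.5 applies to

$$f(t)=t-\frac1{\kappa l}\int_{t_0}^{t_0+lt}y_\pm .$$

We define a cell by choosing a function $f_z$ for each sign and block, and requiring $|f-f_z|\le m^{-2}$ wherever $t_0+lt$ is a grid point. These $16^{2m(J+1)}$ cells cover all profiles.

For two profiles in one cell, $G_\pm$ is linear between grid points. So on block $j$ it differs from $G_\pm(t_0)$ by at most $2\kappa l\,m^{-2}\le4B2^jm^{-2}$. Summing over blocks gives $\|g\|_*\le Cm^{-2}$. With $m=\lceil\varepsilon^{-1/3}J^{1/2}\rceil$, (3.12) implies (3.10).

Proposition 3.3 with $v_0=0$ now solves the problem for $LPM_1$ in time $2^{O(\varepsilon^{-1/3}J^{3/2})}L^{O(1)}$. We always have $J=O(\log(1/\varepsilon))$, and $J=O(1)$ if $\Lambda\le B$.

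For $\widetilde\rho_1$, note that $B$-boundedness gives $E(\log X^\pi)^2\le C$. So $1/C\le\rho_0(\pi)\le C$ by Chebyshev's inequality. The expression in (2.4) is $\alpha^{-1}$-Lipschitz in $K$. It therefore suffices, after enlarging $B$, to solve the $LPM_1$ problem for $O(1/\varepsilon)$ values of $K\in[1/C,C]$ and to keep the best result. □

We can now treat the mean-CaR problem of [9],

$$\max_{\pi\in\Pi}EX^\pi\quad\text{subject to}\quad\widetilde\rho_1(\pi)\le\bar\rho. \tag{3.14}$$

**Corollary 3.7** *On $B$-bounded instances, within the time bounds of Theorem 3.6, one can either report correctly that (3.14) is infeasible, or find $\pi\in\Pi$ with $\widetilde\rho_1(\pi)\le\bar\rho+\varepsilon$ and $EX^\pi\ge EX^{\pi^*}-\varepsilon$ for every feasible $\pi^*$.*

**Proof** Let $\mu$ run through a grid in $[-B,B]$ that starts at $-B$ and has mesh at most $e^{-B}\varepsilon$. Whenever $\Pi\cap\{\pi'b\ge\mu\}$ is nonempty, apply Theorem 3.6 to it with accuracy $\varepsilon/4$. Accept the result if its computed risk is at most $\bar\rho+\varepsilon/2$. Every accepted portfolio has risk at most $\bar\rho+\varepsilon$. If $\pi^*$ is feasible, every grid value $\mu\le(\pi^*)'b$ is accepted. Return the accepted portfolio with the largest $\mu$, or report infeasibility if there is none. □

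## 4 Markets with bounded jump intensity

So far we have discarded the positive term in (3.8). We now use it in two situations. In both we assume $\Lambda\le B$, so that $R\le C$ and $J\le C$.

**Theorem 4.1** *Consider $B$-bounded instances with $\Lambda\le B$ and $\|\pi'\sigma\|^2\ge1/B$ on $\Pi$. An $\varepsilon$-solution for $\widetilde\rho_1$, or for $LPM_k$ with $k\ge1$, can be computed in time $(L/\varepsilon)^{O(1)}$.*

**Proof** Let $m$ be a constant power of $2$. Define a cell by prescribing the integrals of $y_\pm$ over the intervals $((j-1)/m,j/m]$, $1\le j\le mR$. For rounded profiles these integrals are bounded multiples of $\delta^2$, so $\varepsilon^{-O(1)}$ cells suffice. If $g$ is a difference within one cell, then $\int g=0$ and $\|g\|_*\le m^{-1/2}\|g\|_2$.

Let $v\ge1/B$. On the event that $\mathcal P$ is a single point $U$, we have $I=h(U)$. Given this event and $U$, the variable $X$ has a lognormal density that is at least $c$ on $[K/2,K]$. Also $\int_{K/2}^K\ell''=\psi(K/2)\ge c$. Hence the first term in (3.8) is at least $c\|g\|_2^2$.

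By (3.11), $|T|\le Cm^{-1/2}\|g\|_2^2$. For a large enough constant $m$, the function $F$ is therefore convex on each cell. Apply Proposition 3.3 with $v_0=1/B$, and pass to $\widetilde\rho_1$ as in Theorem 3.6. □

The second situation includes the target semi-variance and the target semi-skewness.

**Theorem 4.2** *Let $k>1$. On $B$-bounded instances with $\Lambda\le B$, an $\varepsilon$-solution for $LPM_k$ can be computed in time $2^{O(\log^6(1/\varepsilon))}L^{O(1)}$.*

**Proof** For $k>1$ we have $\ell''\ge\frac{k-1}K\psi$. Join the two copies into $[0,2R]$, with that of $y_-$ first and that of $y_+$ reversed. Then $q$ is nondecreasing with values in $[1/B,B]$. Write $G(t)=\int_0^tg$.

*The cells.* Let $0<\eta\le1/(4B^2)$. Put $t_0=0$ and

$$t_{j+1}=\min\big\{2R,\ t_j+\delta\max(1,\lfloor\eta^2t_j/\delta\rfloor)\big\}.$$

This sequence reaches $2R$ after $O(\eta^{-2}\log(1/\varepsilon))$ steps. Define a cell by prescribing all the integrals $\int_0^{t_j}q$. Then $2^{O(\eta^{-2}\log^2(1/\varepsilon))}$ cells cover the rounded profiles.

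Let $g$ be a difference within one cell, so that $G(t_j)=0$ for all $j$. If $t_{j+1}-t_j=\delta$, then $g$ vanishes between these points. Otherwise $t_{j+1}-t_j\le\eta^2t_j$. By the Cauchy-Schwarz inequality,

$$G(t)^2\le\eta^2\,t\int_0^tg^2,\qquad 0\le t\le2R. \tag{4.1}$$

Write $\mathcal P=\{U_1,\dots,U_N\}$ with independent uniform points and $N$ Poisson with mean $2R$. Then $X=Y_1\prod_{j\le N}q(U_j)$, where $\log Y_1$ is normal with mean in $[-C,C]$ and variance $v\le B$. Put $Y_j=Y_1q(U_2)\cdots q(U_j)$, so that $X=Y_Nq(U_1)$ when $N\ge1$. For $r=1,2$ define

$$A_r(u)=E\big[\psi(Y_Nq(u))\,Y_N^r;\ N\ge1\big].$$

Since $\int g=0$, we have $I=\sum_jh(U_j)$.

*The positive term.* Integration by parts and (4.1) give

$$\Big|\int_0^tgq\Big|\le2B\max_{s\le t}|G(s)|\le2B^2\eta\Big(\int_0^tq^2\int_0^tg^2\Big)^{1/2}.$$

Hence $\int_0^t(g+aq)^2\ge\frac34\int_0^tg^2$ for all $t$ and all real $a$. By mixing over $t$, the same inequality holds with any nonnegative nonincreasing weight.

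Now $XI=Y_N(g(U_1)+aq(U_1))$ with $a=\sum_{j\ge2}h(U_j)$. Integrating first over $U_1$, with the weight $\psi(Y_Nq(\cdot))$, we obtain

$$E[\ell''(X)X^2I^2]\ge c\int g^2A_2. \tag{4.2}$$

*The term $T$.* Let $D$ be a symmetric subset of $[0,2R]^2$ whose sections are intervals with endpoints $0$ and $\theta(u)$. By (4.1), the Cauchy-Schwarz inequality and symmetry,

$$\Big|\iint_Dg(u)g(s)\,du\,ds\Big|=\Big|\int g(u)G(\theta(u))\,du\Big|\le\eta\iint_Dg(u)^2\,du\,ds .$$

For every $x>0$, the function $\psi(xq(u)q(s))$ is a mixture of indicators of such sets. Also

$$e^\mu T=E\big[N(N-1)\,\psi(X)\,X\,h(U_1)h(U_2)\big],$$

and $X/(q(U_1)q(U_2))$ does not depend on $U_1,U_2$ when $N\ge2$. Integrating first over these two variables gives

$$e^\mu|T|\le C\eta\,E\big[N^2\,\psi(Y_Nq(U_1))\,Y_N\,g(U_1)^2\big].$$

We have $\psi(Y_Nq)Y_N\le C$ and $E[N^2;N>\log(1/\varepsilon)]\le C\varepsilon$. Therefore

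$$e^\mu|T|\le C\eta\log^2(1/\varepsilon)\int g^2A_1+C\varepsilon. \tag{4.3}$$

*Comparison of the weights.* We claim that $A_1\le CA_2$. Choose a constant $w\in(0,K/(2B)]$ such that $\log w$ is smaller than every possible mean of $\log Y_1$, and put $\Delta=[w/B,w]$.

The part of $A_1$ where $Y_N\ge w/B$ is at most $CA_2$. On $\{Y_N\in\Delta\}$ we have $\psi(Y_Nq(u))Y_N^2\ge c$. So it suffices to show

$$P(Y_N<w/B,\ N\ge1)\le C\,P(Y_N\in\Delta,\ N\ge1). \tag{4.4}$$

If $Y_N<w/B$, then either $Y_1\le w$, or the first $Y_j$ that is at most $w$ lies in $\Delta$ and has $j\le N$. Shifting the normal density by $\log B$ gives

$$P(Y_1<w/B)\le e^{-(\log B)^2/(2B)}P(Y_1\le w);$$

both sides vanish if $v=0$. Thus $P(Y_1\le w)\le CP(Y_1\in\Delta)$. The left side of (4.4) is therefore at most $C\sum_{j\ge1}P(N\ge j)P(Y_j\in\Delta)$. Since $P(N\ge j)\le e^{2R}P(N=j)$, this proves (4.4).

Finally take $\eta$ of order $\log^{-2}(1/\varepsilon)$, with a sufficiently small constant. By (4.2) and (4.3), $F''[g]\ge-C\varepsilon$ throughout the cell. This gives (3.10), and Proposition 3.3 completes the proof. □

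## 5 Lower bounds

The *exponential time hypothesis* (ETH) [12] says that 3-SAT with $s$ variables cannot be decided in time $2^{o(s)}$. *Gap-ETH* [6, 17] says that, for some $\zeta>0$, satisfiable formulae with $s$ clauses cannot be distinguished in time $2^{o(s)}$ from those in which at most $(1-\zeta)s$ clauses can be satisfied.

We use the following known result. It combines the sparsification lemma [12], the PCP theorem with polylogarithmic overhead [5], and the linear-size gap-preserving reduction from 3-SAT to maximum cut [21]. Graphs may have parallel edges.

**Lemma 5.1** *There are constants $0<c_0<c_1\le1$ with the following property. Distinguishing graphs with $m$ edges and a cut of size at least $c_1m$ from those whose cuts all have size at most $c_0m$ is NP-hard. Under ETH it cannot be done in time $2^{O(m^a)}$ for any $a<1$. Under Gap-ETH it cannot be done in time $2^{o(m)}$.*

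Put $M=2m$. By adding or deleting isolated vertices we make the vertex set $\{1,\dots,M\}$. Orienting every edge in both directions gives $M$ oriented edges. Our markets have stocks $0,1,\dots,M$. Constants in this section depend only on $\alpha$ and $k$.

### 5.1 The expected shortfall

**Theorem 5.2** *For every rational $\alpha\in(0,1)$ there is a constant $B$ such that the following holds for $\widetilde\rho_1$ and for $LPM_1$. Consider $B$-bounded instances with $\Lambda\le B$, regular $\sigma$, only downward jumps, and $\Pi=\{\pi\ge0:\sum_j\pi_j=1\}$. On these instances, $\varepsilon$-solutions cannot be computed*

*(a) in time $(L/\varepsilon)^{O(1)}$, unless P = NP;*

*(b) in time $2^{O(\varepsilon^{-a})}L^{O(1)}$ with $a<1/3$, unless ETH fails;*

*(c) in time $2^{o(\varepsilon^{-1/3})}L^{O(1)}$, unless Gap-ETH fails.*

**Proof** *The market.* We first take $\sigma=0$. Put $\eta=1/1000$ and $\omega=1+1/(400M)$. If the $j$-th oriented edge is $(u,w)$, let $h_j=\eta(\pi_u-\pi_w)$.

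We describe jump type $i$ by its probability $p_i=\lambda_i/\Lambda$ and the affine function $\xi_i(\pi)=2(1+\pi'\beta_i)$ on $\Pi$. The values of $\xi_i$ at the vertices of $\Pi$ determine $\beta_i$. Type $0$ has $p_0=3/4$ and $\xi_0=1$. The other $6M$ types have probability $p=1/(24M)$ each and come in pairs, indexed by $1\le u,j\le M$:

| pair | first member | second member |
|---|---|---|
| vertex pair $u$ | $1+\eta(1/M-\pi_u)$ | $1+\eta\pi_u$ |
| lower pair $j$ | $\omega^{-10j-1}(1+h_j)$ | $\omega^{-10j+3}(1-\omega^{-4}h_j)$ |
| upper pair $j$ | $\omega^{10j-1}(1+h_j)$ | $\omega^{10j+3}(1-\omega^{-4}h_j)$ |

On $\Pi$, all $\xi_i$ lie in $[0.9,1.1]$. The sum of the two members of a pair does not depend on $\pi$. Hence neither does $\bar\xi=\sum_ip_i\xi_i$.

Let $N$ be the total number of jumps. As $\Lambda$ runs through $(0,\infty)$, the continuous function $P(N\ge3)+\frac12P(N=2)$ takes every value in $(0,1)$. So we can fix a rational $\Lambda$ with

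$$P(N\ge3)+\tfrac7{16}P(N=2)<\alpha<P(N\ge3)+\tfrac9{16}P(N=2). \tag{5.1}$$

Put $b=\Lambda(1,\dots,1)'+\sum_i\lambda_i\beta_i$ and $K=e^\Lambda/4$. If the jumps have types $i_1,\dots,i_N$, then by (2.2)

$$X^\pi=4K\prod_{l\le N}(\xi_{i_l}/2).$$

*The risk.* We have $X^\pi>K$ if $N\le1$, and $X^\pi<K$ if $N\ge3$. Therefore

$$E(K-X^\pi)_+=K\,P(N=2)\,S(\pi)+K\sum_{l\ge3}P(N=l)\big(1-4(\bar\xi/2)^l\big),$$

where

$$S(\pi)=\sum_{i,l}p_ip_l\,(1-\xi_i\xi_l)_+ .$$

Given $N=2$, both jumps have type $0$ with probability $9/16$, and then $X^\pi=K$. So (5.1) gives $\rho_0(\pi)=K$ for all $\pi\in\Pi$. By (2.4), each of $\widetilde\rho_1$ and $LPM_1$ is a positive constant multiple of $S(\pi)$ plus a term independent of $\pi$.

*The function $S$.* Consider first the cube in $\Pi$ where $0\le\pi_u\le1/M$ for $u=1,\dots,M$. There the factors $1+h_j$ and $1-\omega^{-4}h_j$ lie in $(\omega^{-1},\omega)$. Consequently $\log_\omega\xi_i$ lies

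- in $[0,1)$ for type $0$ and the vertex types;
- in $(\pm10j-2,\pm10j)$ for the first member of the upper ($+$) or lower ($-$) pair $j$;
- in $(\pm10j+2,\pm10j+4)$ for the second member.

On the cube, then, $\xi_i\xi_l<1$ holds exactly when $i$ and $l$ are, in some order,

1. a member of a lower pair, and a type that is not in an upper pair; or
2. a member of lower pair $j$, and a member of an upper pair with smaller index; or
3. the first members of lower pair $j$ and upper pair $j$.

Let $S_0(\pi)$, for any $\pi\in\Pi$, be the sum of $p_ip_l(1-\xi_i\xi_l)$ over these ordered pairs $(i,l)$. Cases 1 and 2 treat the two members of each pair alike, so their contribution does not depend on $\pi$. Case 3 contributes $2p^2\sum_j(1-\omega^{-2}(1+h_j)^2)$. Since $\sum_jh_j=0$,

$$S_0(\pi)=s_0-\theta D(\pi),\qquad D(\pi)=\sum_{\text{edges }\{u,w\}}(\pi_u-\pi_w)^2,\qquad\theta=4p^2\eta^2\omega^{-2},$$

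with $s_0$ independent of $\pi$. On the cube, $S=S_0$.

For general $\pi\in\Pi$, put $e(\pi)=\sum_{u\ge1}(\pi_u-1/M)_+$. The combinations of type $0$ with the first member of a vertex pair do not occur in $S_0$. Including them gives

$$S(\pi)\ge S_0(\pi)+2p_0p\eta\,e(\pi).$$

Let $\bar\pi_u=\min(\pi_u,1/M)$ for $u\ge1$, with the remaining wealth in stock $0$. Then $D(\pi)-D(\bar\pi)\le M e(\pi)$. Since $\theta M\le p\eta^2/6\le2p_0p\eta$, we obtain

$$S(\pi)\ge s_0-\theta D(\bar\pi).$$

The function $D$ is convex, so we can move the coordinates of $\bar\pi$ one at a time to $0$ or $1/M$ without decreasing it. At a vertex of the cube, $M^2D$ is the size of the corresponding cut. Let $\mathrm{mc}$ be the size of a maximum cut. It follows that $\min_\Pi S=s_0-\theta M^{-2}\mathrm{mc}$, and that any $\pi\in\Pi$ yields in polynomial time a cut of size at least

$$\mathrm{mc}-\theta^{-1}M^2\big(S(\pi)-\min_\Pi S\big)\ \ge\ \mathrm{mc}-CM^4\big(S(\pi)-\min_\Pi S\big). \tag{5.2}$$

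*Conclusion.* Replace $\sigma$ by $\varepsilon$ times the identity, and $K$ by a rational number within $\varepsilon$ of it. This changes $X^\pi$ by $O(\varepsilon)$ in $L^1$, and hence both risk measures by $O(\varepsilon)$, uniformly on $\Pi$. The instance is $B$-bounded with $\Lambda\le B$, for some $B$ depending only on $\alpha$.

Take $\varepsilon=cm^{-3}$ with a small rational $c$. Then $L=m^{O(1)}$. By (5.2), an $\varepsilon$-solution yields a cut of size greater than $\mathrm{mc}-(c_1-c_0)m$. This decides the problem of Lemma 5.1, and (a), (b) and (c) follow. □

**Remark 5.3** (a) The same lower bounds hold for the task of Corollary 3.7. Run an algorithm for it on the instance above, for $O(1/\varepsilon)$ equally spaced values of $\bar\rho$. One of the outputs is a $2\varepsilon$-solution, so it suffices to keep the largest cut obtained.

(b) They also hold for fixed-mix portfolios over two periods with i.i.d. returns. In the proof, take $N=2$ deterministically and omit the drift and the Brownian factor. Choose $p_0\ge3/4$ with $1-p_0^2<\min(\alpha,1-\alpha)$, and put $p=(1-p_0)/(6M)$. The quantile is then the constant $1/4$, and the analysis of $S$ is unchanged. A single rebalancing date thus turns the linear program of [22] into an NP-hard problem.

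### 5.2 The quantile, the semi-standard deviation and orders below one

**Theorem 5.4** *For each of $\widetilde\rho_0$, $\widetilde\rho_2$ and $LPM_k$ with $0\le k<1$, there are constants $B$ and $\varepsilon_0>0$ such that computing an $\varepsilon_0$-solution is NP-hard. This holds on $B$-bounded instances in which $\Pi$ is a box, $\Lambda\le B$, and $\|\pi'\sigma\|^2\ge1/B$ on $\Pi$.*

**Proof** Let $\Pi=\{1\}\times[0,1]^M$. To each oriented edge $(u,w)$ assign a jump type of intensity $\Lambda/M$. It moves stock $0$ by $-1/2$, stock $u$ by $1/10$ and stock $w$ by $-1/10$. Its wealth factor is

$$\tfrac12+\tfrac1{10}(\pi_u-\pi_w)\in[0.4,0.6].$$

Put $b=(\Lambda,0,\dots,0)'+\sum_i\lambda_i\beta_i$ and $\sigma=\operatorname{diag}(s,s/M,\dots,s/M)$. We shall choose first $\Lambda$ and then $s>0$, as rational constants. We have $s^2\le\|\pi'\sigma\|^2\le2s^2$, so the instance has the stated properties.

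Write $X^\pi=e^\Lambda YZ^\pi$, where $Z^\pi\le1$ is the product of the jump factors. As $s\to0$, the lognormal factor $Y$ tends to $1$ in $L^2$, uniformly in the graph and in $\pi$.

Let $m\kappa(\pi)$ be the size of the largest of the cuts $\{u:\pi_u>t\}$, $0\le t<1$. It can be computed in polynomial time. Taking $t=1/2$ shows that at most a fraction $\kappa(\pi)/2$ of the oriented edges have $\pi_u-\pi_w>1/2$. Averaging over $t$ shows that

$$\frac1m\sum_{\text{edges}}|\pi_u-\pi_w|\le\kappa(\pi), \tag{5.3}$$

with equality if $\pi$ is the indicator of a cut.

Suppose that $\pi^*$ is the indicator of a cut of size at least $c_1m$, and that $\kappa(\pi)\le c_0$. It suffices to show that the risk of $\pi$ exceeds that of $\pi^*$ by a positive constant. For a small enough $\varepsilon_0$, an $\varepsilon_0$-solution then has $\kappa>c_0$ on the first class of graphs in Lemma 5.1, and $\kappa\le c_0$ on the second.

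*The quantile and $k=0$.* Choose $\Lambda$ with

$$e^{-\Lambda}(1+\Lambda c_0/2)<1-\alpha<e^{-\Lambda}(1+\Lambda c_1/2).$$

After two or more jumps, $Z^\pi\le0.36$. So $P(Z^\pi>0.55)$ is at most the left side, while $P(Z^{\pi^*}\ge0.6)$ is at least the right side. For small $s$ it follows that

$$P(X^\pi\le0.56\,e^\Lambda)\ge\alpha+c,\qquad P(X^{\pi^*}\le0.59\,e^\Lambda)\le\alpha-c .$$

This separates the quantiles. It also separates the values of $LPM_0$ for any rational $K$ between $0.56\,e^\Lambda$ and $0.59\,e^\Lambda$.

*The semi-standard deviation.* Choose $\Lambda>0$ with $e^{-\Lambda}>1-\alpha$. For $s=0$ we have $x_u(\pi)=e^\Lambda$ for $\alpha\le u<1$, and hence

$$\alpha e^{-2\Lambda}\rho_2(\pi)^2=\exp\Big\{\Lambda\Big(-\frac34+\frac1{100m}\sum_{\text{edges}}(\pi_u-\pi_w)^2\Big)\Big\}-(1-\alpha).$$

By (5.3), $\rho_2(\pi^*)-\rho_2(\pi)\ge c$. The gap persists for small $s$, because $\rho_2$ is $\alpha^{-1/2}$-Lipschitz in $L^2$.

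*The orders $0<k<1$.* The function $f(t)=\frac12((1-t)^k+(1+t)^k)$ is concave on $[0,1]$. Hence $f(t)\ge1-(1-2^{k-1})t$, with equality at $0$ and $1$. For $s=0$ and $K=0.6\,e^\Lambda$,

$$e^{-k\Lambda}LPM_k(\pi)=\frac{\Lambda e^{-\Lambda}}{10^k\,m}\sum_{\text{edges}}f(|\pi_u-\pi_w|)+r(\pi),\qquad0\le r(\pi)\le\Lambda^2,$$

where $r(\pi)$ comes from paths with at least two jumps. By (5.3), the values of this expression at $\pi$ and $\pi^*$ differ by at least

$$\Lambda e^{-\Lambda}10^{-k}(1-2^{k-1})(c_1-c_0)-\Lambda^2,$$

which is positive for small $\Lambda$. Since $x\mapsto x_+^k$ is Hölder continuous, the gap persists for small $s$ and a nearby rational $K$. □
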